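# A Sharp Smoothing Threshold for Newton's Method in Large Scale Elastic-Net Regression

Claude

*Autonomous unpublished manuscript*

*Abstract:* Optimal subsampling for Elastic-net regression replaces the $L_1$ penalty by the smooth $\alpha$-absolute function and minimizes the resulting criterion by Newton's method with unit steps. The approximation is accurate when $\alpha$ is large, but the statistical theory presupposes that the minimizer is actually found. In this article, we determine how large $\alpha$ can be. Let $\eta$ be the weight of the $L_1$ term and $\kappa=\alpha\eta/(1-\eta)$. There is an explicit constant $\kappa_*\approx5.75$ with the following property. If $\kappa<\kappa_*$, the iteration converges at a dimension-free linear rate for every data set, subsample and starting point. If $\kappa>\kappa_*$, by however small a margin, the iteration started at zero can simulate any space-bounded computation. It may then take $2^{\Omega(p)}$ steps with $p$ predictors, and deciding whether it converges is PSPACE-hard, even when the condition number is bounded by an absolute constant. For each full-rank design, we also locate the critical value of $\alpha$ within a factor of five.

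## 1. Introduction

When a data set is too large to be fitted directly, a common remedy is to draw a small weighted subsample and fit the model to it. The sampling probabilities may be taken from leverage scores (Drineas et al., 2011) or chosen to minimize an asymptotic mean squared error (Wang, Zhu and Ma, 2018). In either case, the guarantees describe the exact minimizer of the subsampled criterion. If that minimizer has no closed form, they are useful only when the numerical solver reaches it.

The Elastic-net (Zou and Hastie, 2005) combines $L_1$ and $L_2$ penalties, so its criterion is not differentiable. Yu, Dou, Chen and Yan (2023) brought it within the scope of optimal subsampling by using the $\alpha$-absolute function of Schmidt, Fung and Rosales (2007). They show that the smoothed estimator tends to the Elastic-net estimator as $\alpha\to\infty$. They compute it, on the full sample and on subsamples, by Newton's method without a line search. These two choices compete, because a large $\alpha$ makes the Hessian change abruptly near zero. It is therefore natural to ask which values of $\alpha$ the solver tolerates, and what it does beyond them. To our knowledge, this question has not been studied.

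Convexity alone does not make Newton's method converge; see the scalar examples in Polyak (2017). Chan, Golub and Mulet (1999) observed, for total variation, that the domain of convergence shrinks as the smoothing is removed. Karimireddy, Stich and Jaggi (2018) proved global linear convergence when the Hessian varies by a bounded factor, but their step is shortened by that factor. For unit steps, the elementary contraction estimate covers only $\kappa<2$.

On the negative side, predicting the behavior of an algorithm is known to be PSPACE-hard for the simplex method (Fearnley and Savani, 2015) and for online gradient descent (Chatziafratis, Roughgarden and Wang, 2019). Symmetric threshold networks can also simulate polynomial space (Orponen, 1996), although they always end in a cycle of length at most two (Goles and Olivos, 1980). The idea of embedding a computation in an iteration comes from this literature. Here the embedding must work for one fixed, well-conditioned, strongly convex criterion, with parameters arbitrarily close to those at which convergence is guaranteed.

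The contributions of this paper are as follows.

1. *A sharp threshold.* We find the exact value $\kappa_*$ below which the iteration always converges. It does not depend on $N$, $p$, $\lambda$ or the sampling probabilities.
2. *The critical level of a given design.* For every full-rank design, a discrete norm of the inverse ridge matrix determines the admissible $\alpha$ within a factor of five. The smallest eigenvalue can be wrong by a factor of order $\log p$.
3. *A computational transition at the same threshold.* For every $\kappa>\kappa_*$, the iteration from zero fails on an open set of data with two predictors. In higher dimension it can be exponentially slow, and its convergence is PSPACE-hard to decide. Thus there is no intermediate range in which the only failures are short cycles.

In §2, we put the iteration in a standard form. The threshold is established in §3, individual designs are treated in §4, and the behavior beyond the threshold is described in §5. Some remarks follow in §6. All proofs are in the Supplementary Materials at the end.

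## 2. Problem Setup

Let $X\in\mathbb R^{N\times p}$ have rows $x_n^\top$, and let $Y\in\mathbb R^N$. No stochastic model is assumed. Fix $\lambda>0$, $\eta\in(0,1)$ and $\alpha>0$.

**Smooth Approximation.** With $|u|_\alpha=\alpha^{-1}\{\log(1+e^{-\alpha u})+\log(1+e^{\alpha u})\}$, the smooth Elastic-net criterion is

$$
\mathcal L_\alpha(\beta)=\frac12\|Y-X\beta\|^2+\frac{\lambda(1-\eta)}2\|\beta\|^2+\lambda\eta\sum_{j=1}^p|\beta_j|_\alpha. \tag{2.1}
$$

Its minimizer is $\hat\beta_{osa}$, and the unsmoothed Elastic-net estimator is $\hat\beta_{opt}$. The subsampling algorithm draws $C$ observations independently with probabilities $\pi_n>0$, multiplies each drawn pair $(x_n,y_n)$ by $(C\pi_n)^{-1/2}$, and minimizes (2.1) on these rows. A statement about all data sets therefore covers all subsamples.

**Newton's Method.** We study, in exact arithmetic, the iteration

$$
\beta_{t+1}=\beta_t-\{\nabla^2\mathcal L_\alpha(\beta_t)\}^{-1}\nabla\mathcal L_\alpha(\beta_t). \tag{2.2}
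$$

Put $\phi(u)=\log\cosh u$, so that $|u|_\alpha=(2/\alpha)\{\phi(\alpha u/2)+\log2\}$. In the variable $\theta=\alpha\beta/2$, the function $\alpha\mathcal L_\alpha/(2\lambda\eta)$ equals, up to an additive constant,

$$
f(\theta)=\frac12\theta^\top A\theta-b^\top\theta+\sum_j\phi(\theta_j), \tag{2.3}
$$

where

$$
A=\frac{2X^\top X}{\alpha\lambda\eta}+aI,\qquad b=\frac{X^\top Y}{\lambda\eta},\qquad a=\frac2\kappa,\qquad \kappa=\frac{\alpha\eta}{1-\eta}.
$$

We call any function of the form (2.3) with $A\succ0$, plus a constant, a *standard function*. Define

$$
D(u)=\operatorname{sech}^2u,\qquad k(u)=\tanh u-uD(u),\qquad h(u)=\frac{\tanh u}{u}-2D(u),
$$

with $h(0)=-1$. These functions act on vectors coordinatewise, and $D(\theta)$ denotes a diagonal matrix. The function $k$ is odd and increasing, $|k|<1$, and $k(u)=u\{h(u)+D(u)\}$. Since Newton's method is invariant under rescaling, (2.2) becomes

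$$
\{A+D(\theta_t)\}\theta_{t+1}=b-k(\theta_t). \tag{2.4}
$$

The function $h$ is even, analytic and less than one. It is positive for large $|u|$ and tends to zero at infinity. Let $h_*$ be its maximum, let $u_*$ be its smallest positive maximizer, and set

$$
\kappa_*=2/h_*.
$$

Numerically, $u_*\approx2.232$, $h_*\approx0.34778$ and $\kappa_*\approx5.7507$. The proofs do not use these decimal values.

## 3. Main Results: The Smoothing Threshold

**Theorem 1.**

(i) *Suppose that $A\succeq a_1I$ with $a_1>h_*$. Then, for every $Y$ and every starting point,*

$$
\mathcal L_\alpha(\beta_t)-\mathcal L_\alpha(\hat\beta_{osa})\le\Big\{1-\frac{a_1(a_1-h_*)}{(a_1+1)^2}\Big\}^t\{\mathcal L_\alpha(\beta_0)-\mathcal L_\alpha(\hat\beta_{osa})\}.
$$

*If $\kappa<\kappa_*$, this holds with $a_1=2/\kappa$ for every data set and every subsample.*

(ii) *Suppose that $\kappa\ge\kappa_*$, that $X$ has two equal columns, and that $Y=0$. Then (2.2) has a cycle of length two, on the full data and on every subsample.*

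Theorem 1 shows that the threshold is attained on perfectly correlated predictors, a situation for which the Elastic-net was designed. For example, the real data experiments of Yu et al. (2023) use $\alpha=10$ and $\eta=0.8$, so $\kappa=40$. At these values, the cycle in (ii) consists of approximately $\pm(4,-4,0,\dots,0)$, whatever $\lambda$ and $C$ may be. This does not contradict the convergence they report on their own data. It shows that such convergence depends on the data or on the starting point.

## 4. Critical Smoothing Level of a Given Design

A particular design may tolerate a much larger $\alpha$ than the worst one. For $Q\succ0$, define

$$
\chi(Q)=\max_{s\in\{-1,0,1\}^p\setminus\{0\}}\frac{s^\top Q^{-1}s}{\|s\|^2}.
$$

Discrete norms of this kind appear in Bilu and Linial (2006). From now on, let

$$
Q=X^\top X+\lambda(1-\eta)I,\qquad \alpha_X=\frac{2}{\lambda\eta\,\chi(Q)},
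$$

so that $\chi(A)=\alpha/\alpha_X$.

**Theorem 2.**

(i) *If $\alpha<\frac78\alpha_X$, then (2.2) converges for every $Y$ and every starting point.*

(ii) *If $\alpha>(6\log2)\alpha_X$ and $X$ has full column rank, then (2.2) has a cycle of length two for some $Y$.*

The two constants differ by a factor of about $4.75$. No criterion based on $\lambda_{\min}(A)$ has this accuracy. Indeed, if $A^{-1}=vv^\top/5+I/20$ with $v_j=j^{-1/2}$, then $\chi(A)\le17/20<7/8$, although $\lambda_{\min}(A)<5/\log p$.

The following corollary transfers both sufficient conditions to subsamples.

**Corollary 1.** *Let $\gamma\in(0,1)$ and $L=1+\max_nx_n^\top Q^{-1}x_n/\pi_n$. Suppose that $(1-\gamma)\lambda_{\min}(A)>h_*$ or $\alpha<\frac78(1-\gamma)\alpha_X$. Then, with probability at least $1-p\exp\{-\gamma^2C/(2L)\}$, the subsampled iteration converges from every starting point.*

Failure for large $\alpha$ does not require a specially chosen response. It occurs generically whenever the Elastic-net discards a variable.

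**Proposition 1.** *Suppose that $\hat\beta_{opt}$ has a zero coordinate, and that none of the vectors $\beta(s)=Q^{-1}(X^\top Y-\lambda\eta s)$, $s\in\{-1,1\}^p$, has one. Fix a starting point with no zero coordinate. Then (2.2) fails to converge for all sufficiently large $\alpha$.*

When $X$ has full column rank, the condition on the vectors $\beta(s)$ holds for almost every $Y$.

## 5. Behavior Beyond the Threshold

The natural starting point is $\beta_0=0$, and one might hope that it avoids the cycles above. It does so when $p=1$. If, say, $b\ge0$, then $f'$ is increasing and concave on $[0,\infty)$, and the iterates increase to its root. Two predictors already remove this protection.

**Theorem 3.** *Let $\kappa>\kappa_*$. There is a nonempty open set of data with $N=p=2$ on which (2.2), started at zero, does not converge. For such data and any fixed positive sampling probabilities, the subsampled iteration from zero fails with probability tending to one as $C\to\infty$.*

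In higher dimension, the iteration can carry out arbitrary space-bounded computations. Call a data set *$B$-conditioned* if $B^{-1}I\preceq\nabla^2f(\theta)\preceq BI$ for all $\theta$.

**Theorem 4.** *There is an absolute constant $B$ such that the following holds for all fixed rational $\alpha,\lambda,\eta$ with $\kappa>\kappa_*$.*

(i) *There is $c_0>0$ such that, for all sufficiently large $p$, some $B$-conditioned data set with $p$ predictors has the following property. The iteration from zero converges, but*

$$
\|\beta_{t+1}-\beta_t\|_\infty\ge4u_*/\alpha\qquad\text{for all }1\le t\le2^{c_0p}.
$$

(ii) *Given rational data $(X,Y)$, it is PSPACE-hard to decide whether the iteration from zero converges. This remains true on $B$-conditioned data.*

Theorems 1 and 4 place the loss of convergence and the onset of computational hardness at the same constant. The minimization problems in Theorem 4 are themselves easy: gradient descent reduces the error by a constant factor at each step. The difficulty belongs entirely to the Newton iteration.

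The proof uses the two-cycle that appears at $\kappa_*$ as a clock. Many coordinates oscillate together and drive a smaller group of coordinates in and out of the region where $D$ is large. The driven coordinates act as logic gates. Each active gate slightly damps the clock, and acceptance activates enough gates to stop it.

## 6. Discussions

First, the proof of Theorem 1 suggests a safeguard. If $D(u)$ is replaced in the Hessian by $\max\{D(u),\tanh(u)/(2u)\}$, the proof of Lemma 1 shows that every step $d$ decreases $f$ by at least $d^\top Ad/2$. The modified iteration thus converges for all $\alpha$, though not necessarily quadratically. A standard line search also restores convergence.

In addition, the constant $h_*$ is not specific to the Elastic-net. Since $\log(1+e^u)=u/2+\log2+\phi(u/2)$, the same argument applies to logistic regression with penalty $\lambda\|\beta\|^2/2$. There, unit Newton steps converge globally whenever $\lambda>h_*\|X\|^2/4$.

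Finally, Theorem 4 is a worst-case statement, and we do not claim that the decision problem belongs to PSPACE. The best constants in Theorem 2, and the critical $\alpha$ for random designs with the zero start, remain open.

## Supplementary Materials

We use the following observation repeatedly. Suppose that, from some time on, a standard function decreases by at least a fixed positive multiple of $\|d_t\|^2$, where $d_t=\theta_{t+1}-\theta_t$. Then $d_t\to0$, so $\nabla f(\theta_t)=-\{A+D(\theta_t)\}d_t\to0$. By strong convexity, the iterates converge to the minimizer.

### S1. Two lemmas

**Lemma 1.** *If $d$ is the Newton step of a standard function at $\theta$, then*

$$
f(\theta+d)\le f(\theta)-\tfrac12d^\top\{A-\operatorname{diag}h(\theta)\}d.
$$

*Proof.* The map $v\mapsto\phi(\sqrt v)$ is concave because $\tanh(u)/u$ decreases on $(0,\infty)$. Its tangent at $u^2$ gives the bound of Jaakkola and Jordan (2000),

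$$
\phi(u+d)\le\phi(u)+d\tanh u+\frac{\tanh u}{2u}d^2.
$$

With $T=\operatorname{diag}(\tanh\theta_j/\theta_j)$, it follows that

$$
f(\theta+d)\le f(\theta)+\nabla f(\theta)^\top d+\tfrac12d^\top(A+T)d.
$$

Substitute $\nabla f(\theta)=-\{A+D(\theta)\}d$ and $T-2D(\theta)=\operatorname{diag}h(\theta)$. ∎

**Lemma 2.** *Every pair $(A,b)$ with $A\succ aI$ arises from a data set, which can be taken with $N=p$. If $A,b,\alpha,\lambda,\eta$ are rational, a rational data set, possibly with more rows, can be computed in polynomial time.*

*Proof.* Choose $X$ with $X^\top X=\frac12\alpha\lambda\eta(A-aI)$, and put $Y=\lambda\eta X(X^\top X)^{-1}b$. A matrix square root gives $N=p$.

In the rational case, symmetric Gaussian elimination writes the required Gram matrix as $\sum_jq_jv_jv_j^\top$, with rational $v_j$ and positive rational $q_j$. Write $q_j=m/m'=mm'/m'^2$ with positive integers $m,m'$. The binary expansion of $mm'$ expresses it as a sum of polynomially many squares, since every power of two is a square or twice a square. Each square supplies one row of $X$. ∎

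### S2. Proof of Theorem 1

(i) Let $H=A+D(\theta)\preceq A+I$ and $\nabla=\nabla f(\theta)$. Since $A\succeq a_1I$,

$$
d^\top(A-h_*I)d\ge\frac{a_1-h_*}{a_1+1}\,d^\top Hd.
$$

Moreover,

$$
d^\top Hd=\nabla^\top H^{-1}\nabla\ge\frac{a_1}{a_1+1}\nabla^\top A^{-1}\nabla\ge\frac{2a_1}{a_1+1}\{f(\theta)-\min f\}.
$$

The last inequality holds because $f(\theta)-\theta^\top A\theta/2$ is convex. Lemma 1 now gives the stated rate.

(ii) Since $0<a\le h_*$, there is $u>0$ with $h(u)=a$. Suppose the first two columns are equal, and put $\theta=(u,-u,0,\dots,0)^\top$. Then $A\theta=a\theta$ and $b=0$, also for every subsample. The identity $k(u)=u\{a+D(u)\}$ shows that (2.4) exchanges $\theta$ and $-\theta$. ∎

### S3. Proof of Theorem 2

Write $\chi=\chi(A)$.

(i) For a Newton step $d$,

$$
f(\theta+d)-f(\theta)=-\tfrac12d^\top Ad+\sum_j\mathcal R(\theta_j,d_j),
$$

where $\mathcal R(u,v)=\phi(u+v)-\phi(u)-v\tanh u-D(u)v^2$. Since $|(\log D)'|\le2$, Taylor's formula gives

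$$
\mathcal R(u,v)\le D(u)v^2\Big\{\frac{e^{2|v|}-1-2|v|}{4v^2}-1\Big\}.
$$

The expression in braces increases with $|v|$. It is negative at $|v|=7/8$, because $e^{7/4}<93/16$. Also, $\partial_v\mathcal R\le2$ for $v>0$, and $\mathcal R(u,v)=\mathcal R(-u,-v)$. Hence $\mathcal R(u,v)\le2(|v|-7/8)_+$.

Put $s_j=\operatorname{sign}(d_j)\mathbf 1\{|d_j|>7/8\}$. By the Cauchy–Schwarz inequality,

$$
\sum_j\mathcal R(\theta_j,d_j)\le2s^\top d-\tfrac74\|s\|^2\le2\|s\|(\chi\,d^\top Ad)^{1/2}-\tfrac74\|s\|^2\le\tfrac47\chi\,d^\top Ad.
$$

If $\chi<7/8$, each step therefore decreases $f$ by a fixed positive multiple of $d^\top Ad$.

(ii) For $\varepsilon\in(0,1)$, put $h_\varepsilon=\max(h,\varepsilon h)$ and $\Gamma(u)=\int_0^uv\,h_\varepsilon(v)\,dv$. The function $\Gamma$ is even, has bounded derivative, and satisfies

$$
\Gamma(u)\ge\int_0^uv\,h(v)\,dv=3\phi(u)-2u\tanh u\ge|u|-3\log2.
$$

Since $h$ is negative only on a bounded set, we also have $\Gamma\ge-c_1\varepsilon$ for an absolute constant $c_1$.

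Consider the coercive function $\Phi(\xi)=\frac12\xi^\top A\xi-\sum_j\Gamma(\xi_j)$, and let $s$ attain the maximum defining $\chi$. Apply the first bound on $\Gamma$ on the support of $s$, and the second elsewhere. This gives

$$
\Phi(A^{-1}s)\le(3\log2-\chi/2)\|s\|^2+pc_1\varepsilon<0
$$

for small $\varepsilon$. Thus $\Phi$ has a minimizer $\xi\ne0$, and $(A\xi)_j=\xi_jh_\varepsilon(\xi_j)$ for all $j$.

Define

$$
P(\mu,u)=\tfrac12\{\tanh(\mu+u)-\tanh(\mu-u)\}-u\{D(\mu+u)+D(\mu-u)\}.
$$

Then $P(0,u)=uh(u)$, and $P(\mu,u)\to0$ as $\mu\to\infty$. The number $uh_\varepsilon(u)$ either equals $uh(u)$ or lies strictly between $uh(u)$ and zero. We can therefore choose $\mu_j$ with $P(\mu_j,\xi_j)=(A\xi)_j$.

For $\theta^\pm=\mu\pm\xi$, these equalities say exactly that

$$
\{A+D(\theta^+)\}\theta^-+k(\theta^+)=\{A+D(\theta^-)\}\theta^++k(\theta^-).
$$

Let $b$ be the common value. Then (2.4) exchanges $\theta^+$ and $\theta^-$. Since $X$ has full column rank, $b=X^\top Y/(\lambda\eta)$ for some $Y$. ∎

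### S4. Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* We use the matrix Chernoff bound (Tropp, 2012). If $Z_1,\dots,Z_C$ are independent positive semidefinite $p\times p$ matrices with mean $I$ and norm at most $L$, then

$$
P\Big\{\lambda_{\min}\Big(C^{-1}\sum_iZ_i\Big)\le1-\gamma\Big\}\le p\,e^{-\gamma^2C/(2L)}.
$$

Take $Z_i=Q^{-1/2}\{x_nx_n^\top/\pi_n+\lambda(1-\eta)I\}Q^{-1/2}$, where $n$ is the $i$th index drawn. Outside the exceptional event, the subsample's matrix $A'$ satisfies $A'\succeq(1-\gamma)A$. Hence also $\chi(A')\le\chi(A)/(1-\gamma)$. Apply Theorem 1(i) or Theorem 2(i). ∎

*Proof of Proposition 1.* Choose $\rho>0$ so that all coordinates of $\beta_0$ and of the vectors $\beta(s)$ exceed $2\rho$ in absolute value. In the original scale, (2.4) reads

$$
\{Q+\tfrac12\alpha\lambda\eta D(\alpha\beta_t/2)\}\beta_{t+1}=X^\top Y-\lambda\eta\,k(\alpha\beta_t/2).
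$$

Uniformly on the set $\{\min_j|\beta_j|\ge\rho\}$, the Newton map is therefore $\beta\mapsto\beta(\operatorname{sign}\beta)+o(1)$ as $\alpha\to\infty$. For large $\alpha$, the iterates never leave this set.

A limit of the iterates would have to be $\hat\beta_{osa}$. But $0\le|u|_\alpha-|u|\le(2\log2)/\alpha$ and strong convexity give $\hat\beta_{osa}\to\hat\beta_{opt}$. So $\hat\beta_{osa}$ lies outside the set for large $\alpha$. ∎

### S5. The zero start and proof of Theorem 3

In the remaining proofs, $a<h_*<1$ is fixed. We first show that one extra predictor lets the zero start imitate any other start.

Let $f$ be a standard function on $\mathbb R^q$ with $A\succ aI$, and let $\xi\in\mathbb R^q$. Put $r=b-(A+I)\xi$ and $V=1+3/(2\varepsilon)-\varepsilon r^\top\xi$, and define

$$
\tilde f(\theta,v)=f(\theta)+(v-V-\varepsilon r^\top\theta)^2+\log(1+e^{-2v}). \tag{S.1}
$$

This is a standard function, because $\log(1+e^{-2v})=\phi(v)-v+\log2$. Its matrix $\tilde A$ has quadratic form

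$$
d^\top Ad+2(d_v-\varepsilon r^\top d)^2\ \ge\ d^\top Ad-2\varepsilon^2\|r\|^2\|d\|^2+d_v^2. \tag{S.2}
$$

**Lemma 3.** *There is $\varepsilon_0\in(0,1)$, with $1/\varepsilon_0$ polynomial in $q,\|A\|,\|b\|,\|\xi\|$, such that the following holds for $\varepsilon\le\varepsilon_0$. The Newton map of $\tilde f$ sends the origin to $(\xi,1+1/\varepsilon)$. It sends any $(\theta,v)$ with $v\ge1/\varepsilon$ to a point $(\theta^+,v^+)$ satisfying*

$$
\{A+D(\theta)\}\theta^+=b-k(\theta)+\vartheta\varepsilon r,\qquad|\vartheta|\le\varepsilon,
$$

$$
1/\varepsilon<v^+<2/\varepsilon,\qquad\tilde f(\theta^+,v^+)\le f(\theta^+)+1.
$$

*Proof.* With $\vartheta=1-k(v)-D(v)v^+$, the Newton equations are

$$
2(v^+-V-\varepsilon r^\top\theta^+)=\vartheta,\qquad\{A+D(\theta)\}\theta^+=b-k(\theta)+\vartheta\varepsilon r.
$$

At the origin, they are solved by $\theta^+=\xi$, $v^+=1+1/\varepsilon$ and $\vartheta=-1/\varepsilon$.

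Now let $v\ge1/\varepsilon$. For small $\varepsilon$, (S.2) gives $\tilde A\succeq(a/2)I$. The linear coefficient of $\tilde f$ is $\tilde b=(b-2V\varepsilon r,\ 2V+1)$. Since $|k|<1$, equation (2.4) for $\tilde f$ gives $|v^+|\le B_1/\varepsilon$, with $B_1$ polynomial in the listed quantities. Therefore

$$
|\vartheta|\le(2+4v+4B_1/\varepsilon)e^{-2v}\le\varepsilon
$$

for small $\varepsilon$. The second Newton equation then gives $\|\theta^+\|\le(\|b\|+\sqrt q+\|r\|)/a$. The first gives

$$
v^+=1+\frac3{2\varepsilon}+\varepsilon r^\top(\theta^+-\xi)+\frac\vartheta2\in(1/\varepsilon,2/\varepsilon).
$$

Finally, $\tilde f-f=\vartheta^2/4+\log(1+e^{-2v^+})\le1$ at the new point. ∎

*Proof of Theorem 3.* Choose $a_0\in(a,h_*)$, and put

$$
\psi(z)=\tfrac12a_0z^2+\phi(z),\qquad g(u)=\frac{k(u)}{a_0+D(u)}.
$$

The Newton map of $\psi$ is $-g$. The function $g$ is odd and increasing, and

$$
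g(u)-u=\frac{u\{h(u)-a_0\}}{a_0+D(u)}. \tag{S.3}
$$

Thus $g(u_*)>u_*$, and $g(\bar u)<\bar u$ for a sufficiently large $\bar u>u_*$.

Apply Lemma 3 to $\psi$, with $\xi\in(u_*,\bar u)$ and small $\varepsilon$. The resulting Newton map sends the compact set

$$
\{u_*\le|z|\le\bar u,\ \ 1/\varepsilon\le v\le2/\varepsilon\}
$$

into its interior while reversing the sign of $z$. It also sends the origin into that interior. These properties exclude convergence, and they persist under small changes of $(\tilde A,\tilde b)$.

By (S.2), $\tilde A\succ aI$ for small $\varepsilon$, so Lemma 2 supplies the data. The subsampled matrix and vector converge in probability to $(\tilde A,\tilde b)$ as $C\to\infty$, which proves the last assertion. ∎

### S6. Proof of Theorem 4

**Step 1: A Boolean network.** Fix a deterministic Turing machine, and consider a computation using at most $S\ge3$ tape cells. Encode it in the usual way by a cellular automaton on a ring of $S$ cells. Each cell stores a tape symbol and, if the head is present, the machine's state. The alphabet $\Sigma$ and the rule $F:\Sigma^3\to\Sigma$ depend only on the machine.

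Acceptance creates a special symbol $\star$, and a cell with $\star$ in its neighborhood becomes $\star$. After rejection, the configuration stays fixed.

For every cell $i$ and every $\omega=(\omega_{-1},\omega_0,\omega_1)\in\Sigma^3$, introduce a gate $(i,\omega)$ that is on when the neighborhood of $i$ is $\omega$. Add seven copies of each gate $(i,\star\star\star)$. There are $M=(|\Sigma|^3+7)S$ gates in all. Let $s(t)\in\{0,1\}^M$ be their state at time $t\ge1$.

The gate $(i,\omega)$, and any copy of it, is on at time $t+1$ exactly when

$$
3-\sum_{l=-1}^1\ \sum_{\omega':F(\omega')=\omega_l}s_{(i+l,\omega')}(t)=0,
$$

where the sum involves only the original gates. We can therefore write

$$
s_j(t)=\mathbf 1\{\nu_j(t)=0\},\qquad\nu_j(t+1)=3-(Js(t))_j,\qquad\nu_j(1)=1-s_j(1).
$$

Here $\nu_j(t)\in\{0,1,2,3\}$, and $J$ is a zero-one matrix whose row and column sums are at most a constant $\Delta$ depending only on the machine.

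Let $|s(t)|$ be the number of gates that are on. It always lies in $[S,8S]$. It equals $S$ before acceptance, and it equals $8S$ from $S$ steps after acceptance onward.

**Step 2: The criterion.** Choose constants in the following order. None of them depends on the input or on $S$.

- Take a large integer $\Lambda$, depending only on the machine, and put $R=\Lambda^5$.
- Take $\rho\in(0,\Lambda^{-8}]$ with $h(u_*+\rho)<h_*$. This is possible because $h$ is analytic and nonconstant. Take a rational $\hat u\in(u_*,u_*+\rho)$.
- Take a small $\delta\in(0,\rho)$, depending on the preceding choices and on $a$, such that $8R^2/\delta$ is an integer.
- Take a rational $a_0\in[h_*-2\delta,h_*-\delta]$, and define $\psi$ and $g$ as in S5.

Constants in $O(\cdot)$ depend only on the machine.

Put $K=8R^2S/\delta$. The variables are a clock $z\in\mathbb R^K$, with mean $\bar z$, and a vector $w\in\mathbb R^{4M}$. The coordinates of $w$ are indexed by $(j,\tau,\sigma)$, where $j$ is a gate and $\tau,\sigma\in\{-1,1\}$. Define

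$$
c_{j\tau\sigma}=-\tau\sigma R,\qquad w^0_{j\tau\sigma}=\sigma R\hat u+3\Lambda,
$$

$$
E_{(j,\tau,\sigma),(l,\tau',\sigma')}=\sigma'J_{jl}\mathbf 1\{\tau'=-\tau\},\qquad W=\frac{\Lambda}{4R\hat u}(5\Delta I+E+E^\top).
$$

The absolute row sums of $E$ and $E^\top$ are at most $2\Delta$. Hence $W\succ0$, $\|W^{-1}\|=O(\Lambda^4)$, and the maximum absolute row sum satisfies $\|W\|_\infty=O(\Lambda^{-4})\le1/2$. In particular, $W^{-1}\succeq2I$. Set

$$
f(z,w)=\sum_{i=1}^K\psi(z_i)+\tfrac12(w-w^0-c\bar z)^\top W^{-1}(w-w^0-c\bar z)+\sum_{j,\tau,\sigma}\phi(w_{j\tau\sigma}).
$$

This is a standard function. Since $\|c\|^2/K=O(\delta)$, its matrix satisfies

$$
d^\top Ad\ge a_0\|d_z\|^2+2\|d_w-c\bar d_z\|^2\ge\{h_*-O(\delta)\}\|d_z\|^2+\|d_w\|^2.
$$

Let $\xi$ be the point with

$$
z_i=-\hat u,\qquad w_{j,-1,\sigma}=\Lambda\nu_j(1),\qquad w_{j,1,\sigma}=2\sigma R\hat u.
$$

Form $\tilde f$ as in (S.1), with a rational $\varepsilon\le\varepsilon_0$ such that $\varepsilon\|r\|\le\delta^2$ and $1/\varepsilon$ is polynomial in $S$. By (S.2),

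$$
d^\top\tilde Ad\ge\{h_*-O(\delta)\}\|d_z\|^2+(1-\delta)(\|d_w\|^2+d_v^2). \tag{S.4}
$$

For small $\delta$, we obtain $\tilde A\succ aI$, $\tilde A\succeq(h_*/2)I$ and $\|\tilde A\|=O(\Lambda^4)$. By Lemma 2, $\tilde f$ comes from a rational data set computable in time polynomial in $S$. The data set is $B$-conditioned, with $B$ depending only on the machine.

**Step 3: One Newton step performs one network step.** Start the Newton iteration for $\tilde f$ at zero. The function is invariant under permutations of the $z_i$, so these coordinates remain equal. Write their common value at time $t$ as $(-1)^tu_t$.

Call time $t$ *regular* if $|u_t-u_*|\le\rho$ and, with $\tau=(-1)^t$, the iterate satisfies

$$
|w_{j\tau\sigma}-\Lambda\nu_j(t)|\le\Lambda^{-2},\qquad\sigma w_{j,-\tau,\sigma}\ge R\hat u\qquad\text{for all }j,\sigma. \tag{S.5}
$$

By Lemma 3, time $1$ is regular.

**Lemma 4.** *If time $t$ is regular, then (S.5) holds at time $t+1$, and $u_{t+1}=u_*+O(\rho)$. Moreover, $\tilde f\le K\{\psi(u_{t+1})+O(\delta)\}$ at time $t+1$, and*

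$$
\{a_0+D(u_t)\}u_{t+1}=k(u_t)-\ell_t,\qquad\ell_t=\tfrac12u_*\delta\{|s(t)|/S+O(\Lambda^{-4})\}. \tag{S.6}
$$

*Proof.* Let $\tau=(-1)^t$, and denote the new values by $w^+$ and $z^+=-\tau u_{t+1}$. Put $m=-W^{-1}(w^+-w^0-cz^+)$. By Lemma 3, the Newton equations give, coordinatewise,

$$
w^+=w^0+cz^+-Wm,\qquad m=k(w)+D(w)w^++O(\delta^2), \tag{S.7}
$$

$$
\{a_0+D(u_t)\}u_{t+1}=k(u_t)+\tau c^\top m/K+O(\delta^2). \tag{S.8}
$$

We first obtain rough bounds. Since $\|W\|_\infty\le1/2$, (S.7) implies $\|m\|_\infty=O(R)(1+|u_{t+1}|)$. Hence $|c^\top m|/K=O(\delta)(1+|u_{t+1}|)$. For small $\delta$, (S.8) gives $u_{t+1}=O(1)$, and then $u_{t+1}=g(u_t)+O(\delta)$.

The function $g$ is Lipschitz near $u_*$, uniformly in $a_0$, and $g(u_*)=u_*+O(\delta)$ by (S.3). Therefore

$$
u_{t+1}=\hat u+O(\rho),\qquad\|m\|_\infty=O(R),\qquad\|Wm\|_\infty=O(\Lambda).
$$

As $R\rho\le\Lambda^{-3}$, the first equation of (S.7) becomes

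$$
w^+_{j\tau\sigma}=2\sigma R\hat u+O(\Lambda),\qquad w^+_{j,-\tau,\sigma}=3\Lambda-(Wm)_{j,-\tau,\sigma}+O(\Lambda^{-3}). \tag{S.9}
$$

The first of these proves the second part of (S.5) at time $t+1$.

Next, (S.5) at time $t$ gives $D(w_{j\tau\sigma})=s_j(t)+O(\Lambda^{-4})$ and $D(w_{j,-\tau,\sigma})\le4e^{-2R\hat u}$. Consequently,

$$
m_{j\tau\sigma}=2\sigma R\hat u\,s_j(t)+O(\Lambda),\qquad m_{j,-\tau,\sigma}=O(1). \tag{S.10}
$$

The leading terms for the two values of $\sigma$ add under $E$ and cancel under $E^\top$:

$$
(Em)_{j,-\tau,\sigma}=4R\hat u(Js(t))_j+O(\Lambda),\qquad(E^\top m)_{j,-\tau,\sigma}=O(\Lambda).
$$

This cancellation is what allows a symmetric matrix to implement a directed network. It yields $(Wm)_{j,-\tau,\sigma}=\Lambda(Js(t))_j+O(\Lambda^{-3})$. By (S.9),

$$
w^+_{j,-\tau,\sigma}=\Lambda\nu_j(t+1)+O(\Lambda^{-3}),
$$

which proves the first part of (S.5) at time $t+1$ when $\Lambda$ is large.

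From (S.10) we also get $\tau c^\top m=-4R^2\hat u|s(t)|+O(SR\Lambda)$. Substituting this into (S.8) gives (S.6). Finally, by Lemma 3, the new value of $\tilde f$ is at most

$$
K\psi(u_{t+1})+\tfrac12m^\top Wm+\sum_{j,\tau,\sigma}\phi(w^+_{j\tau\sigma})+1=K\psi(u_{t+1})+O(SR\Lambda),
$$

and $SR\Lambda\le\delta K$. ∎

**Step 4: The clock runs until acceptance.** For large $\Lambda$, (S.6) shows that at every regular time:

- $\ell_t>0$;
- $\ell_t\le u_*\delta$ if $|s(t)|=S$;
- $\ell_t\ge3u_*\delta$ if $|s(t)|=8S$.

For small $\delta$, we have $h(u_*+\rho)<a_0$. By (S.3) and the monotonicity of $g$, every regular time satisfies

$$
u_{t+1}\le g(u_t)\le g(u_*+\rho)\le u_*+\rho. \tag{S.11}
$$

If, in addition, the machine has not yet accepted and $u_t\ge u_*$, then

$$
k(u_t)-\ell_t\ge k(u_*)-u_*\delta=\{h_*-\delta+D(u_*)\}u_*\ge\{a_0+D(u_t)\}u_*.
$$

Thus $u_{t+1}\ge u_*$. By induction from $u_1=\hat u$, all times up to acceptance are regular and have $u_t\ge u_*$. Each of these steps moves the clock coordinates by at least $2u_*$. In particular, if the machine never accepts, the iteration does not converge.

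**Step 5: Acceptance forces convergence.** Suppose that the machine accepts. At a regular time with $|s(t)|=8S$, (S.6) gives

$$
\begin{aligned}
\{a_0+D(u_t)\}(u_{t+1}-u_t)&=u_t\{h(u_t)-a_0\}-\ell_t\\
&\le2\delta(u_*+\rho)-3u_*\delta\le-u_*\delta/2.
\end{aligned}
$$

So not all times can be regular. Let $T$ be the first that is not. By Lemma 4 and (S.11), we must have $0<u_T<u_*-\rho$. The value of $\tilde f$ at time $T$ therefore satisfies

$$
\tilde f\le K\{\psi(u_*-\rho)+O(\delta)\}<K\psi(u_*-\rho/2)
$$

for small $\delta$.

All terms of $\tilde f$ are nonnegative, so $\tilde f\ge K\psi(u_t)$ at every time. Any iterate whose value does not exceed the value at time $T$ therefore has $|u_t|<u_*-\rho/2$. Since $u_*$ is the smallest positive maximizer of $h$, such an iterate satisfies $h(u_t)\le h_*-\delta_0$, where $\delta_0>0$ depends only on $\rho$.

On the other coordinates, $h\le h_*<1$. For small $\delta$, (S.4) thus shows that $\tilde A-\operatorname{diag}h$ is uniformly positive definite at all such iterates. By Lemma 1 and induction, every step after time $T$ decreases $\tilde f$ by a fixed positive multiple of its squared length. Hence the iteration converges.

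**Step 6: Conclusion.** We have constructed, in time polynomial in $S$, a data set on which the iteration from zero converges if and only if the machine accepts. Taking a machine that decides a PSPACE-complete language in polynomial space proves (ii).

For (i), take a machine that counts in binary on $S-2$ cells between two end markers and then accepts. It runs for at least $2^{S-2}$ steps, while the dimension is $K+4M+1=c_2S+1$ for a constant $c_2$. Until acceptance, Step 4 gives $\|\theta_{t+1}-\theta_t\|_\infty\ge2u_*$, that is, $\|\beta_{t+1}-\beta_t\|_\infty\ge4u_*/\alpha$. Other dimensions are reached by adding uncoupled coordinates with $A_{jj}=1$ and $b_j=0$, which remain zero. Only two fixed machines have been used, so $B$ is an absolute constant. ∎
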